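\documentclass[12pt]{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\usepackage[margin=1in]{geometry}
\usepackage[colorlinks=true]{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{setting}[theorem]{Setting}
\numberwithin{equation}{section}
\setlist[enumerate]{label=(\roman*)}

\newcommand{\N}{\mathbb{N}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\cW}{\mathcal{W}}
\newcommand{\Ra}{\mathcal{R}_a}
\newcommand{\bF}{\mathbf{F}}
\newcommand{\bG}{\mathbf{G}}
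\newcommand{\bU}{\mathbf{U}}
\newcommand{\fc}{\mathfrak{c}}
\newcommand{\fd}{\mathfrak{d}}
\newcommand{\dd}{\mathrm{d}}
\newcommand{\abs}[1]{\lvert #1\rvert}
\newcommand{\norm}[1]{\lVert #1\rVert}

\begin{document}

\title{A short proof that deep neural networks overcome the curse of
dimensionality for semilinear heat equations in the $L^p$-sense}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Deep neural networks can approximate solutions of semilinear heat equations with
Lipschitz continuous nonlinearities in the $L^p$-sense, with a number of
parameters that is polynomial in the dimension $d$ and in the reciprocal of the
accuracy $\varepsilon$, provided that they can do so for the data of the
equation. This was proved by Ackermann, Jentzen, Kruse, Kuckuck, and Padgett
[arXiv:2309.13722] for a class of activation functions which contains the ReLU,
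the leaky ReLU, and the softplus function. Their proof, like those of the later
variants, rests on the error analysis of full history recursive multilevel Picard
approximations and on a perturbation estimate for the equation. We give a proof
which needs neither. It iterates one elementary step, which acts on a
deterministic approximation together with an unbiased estimator of its Picard
update. The step divides the error by a constant and multiplies the network size
by a constant. We recover the full theorem, including its explicit exponents, and
lower the part of the exponent of $1/\varepsilon$ that is not due to the data
from $4+2\delta$ to $2+\delta$.
\end{abstract}

\tableofcontents

\section{Introduction}\label{sec:intro}

Grid-based methods for partial differential equations (PDEs) suffer from the
curse of dimensionality (COD): their cost grows exponentially in the dimension
$d$. Artificial neural networks (ANNs) are said to overcome the COD for a family
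of PDEs if they approximate the solutions to accuracy $\varepsilon$ with a number
of parameters that is polynomial in $d$ and $1/\varepsilon$. For linear
Kolmogorov PDEs, results of this kind are obtained by selecting a good sample of
a Monte Carlo average and writing it as an ANN (cf., for example, Grohs et
al.~\cite{GHJW}).

For semilinear heat equations with Lipschitz continuous nonlinearities,
Hutzenthaler et al.~\cite{HJKN} proved such a result in the $L^2$-sense for the
rectified linear unit (ReLU) activation. Ackermann et
al.~\cite[Theorem~4.1]{AJKKP} extended it to the $L^p$-sense and to general
activation functions. We refer to \cite{CHW,NN24} for more general Kolmogorov
PDEs, to \cite{AJKP} for space-time approximations, to \cite{MS,NN26} for
residual networks, and to \cite{LY} for approximations by finite expressions. All
of these works replace the Monte Carlo average by the full history recursive
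multilevel Picard (MLP) approximations of \cite{EHJK,HJKNW}. In \cite{AJKKP} the
proof has four parts: the $L^p$-error analysis of MLP approximations, imported
from \cite{HJKP}; a perturbation estimate for the PDE, imported from \cite{HJKN};
an ANN representation of the MLP recursion; and a complexity analysis in which
the number of levels is balanced against a slowly growing sample size.

The purpose of this article is to give a short, direct proof of
\cite[Theorem~4.1]{AJKKP}. That result is contained, with smaller exponents, in
Theorem~\ref{thm:main} below. As an illustration we first state a special case,
which is \cite[Theorem~1.1]{AJKKP}.

\begin{theorem}\label{thm:intro}
Let $T,\kappa,p\in(0,\infty)$, $\sigma\in[0,\infty)\setminus\{1\}$, let
$a\colon\R\to\R$ be one of the functions $x\mapsto\max\{x,\sigma x\}$ and
$x\mapsto\ln(1+e^x)$, let $f\colon\R\to\R$ be Lipschitz continuous, and let
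$u_d\in C^{1,2}([0,T]\times\R^d,\R)$, $d\in\N$, solve
\begin{equation}
\partial_t u_d=\Delta_x u_d+f(u_d).
\end{equation}
Assume that for all $d\in\N$, $\varepsilon\in(0,1]$ there is an ANN $\bG$ with
$\Ra(\bG)\in C(\R^d,\R)$ and $\cP(\bG)\le\kappa d^\kappa\varepsilon^{-\kappa}$
which satisfies for all $t\in[0,T]$, $x\in\R^d$ that
\begin{equation}\label{eq:intro}
\textstyle
\varepsilon\abs{u_d(t,x)}+\abs{u_d(0,x)-(\Ra(\bG))(x)}
\le\varepsilon\kappa d^\kappa\bigl(1+\sum_{k=1}^d\abs{x_k}^\kappa\bigr).
\end{equation}
Then there is $c\in\R$ such that for all $d\in\N$, $\varepsilon\in(0,1]$ some ANN
$\bU$ satisfies $\Ra(\bU)\in C(\R^d,\R)$, $\cP(\bU)\le cd^c\varepsilon^{-c}$, and
\begin{equation}
\norm{u_d(T,\cdot)-\Ra(\bU)}_{L^p([0,1]^d)}\le\varepsilon.
\end{equation}
\end{theorem}

Here $\Ra(\bU)$ is the function computed by the ANN $\bU$ with activation $a$,
and $\cP(\bU)$ counts all of its weights and biases, including those equal to
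zero (see Definition~\ref{def:ann}). The choices of $a$ cover the ReLU, the leaky
ReLU, and the softplus activation. Hypothesis \eqref{eq:intro} says that the
solutions grow at most polynomially and that their initial values can be
approximated without the COD.

We now describe the proof. Let $\Phi$ be the Picard map of the PDE, with the data
replaced by ANNs and the expectation replaced by a single random draw. In a
suitably weighted norm, $\Phi$ has a Lipschitz constant $\theta$ that is as small
as we wish, and the exact solution $u$ is almost a fixed point of $\E\Phi$.
Suppose that a deterministic function $v$ and a random function $Y$ with
$\E Y=\E\Phi(v)$ both lie within distance $\eta$ of $u$. Let $\bar Y$ be the
average of $M\approx\theta^{-2}$ independent copies of $Y$, and put
\begin{equation}\label{eq:idea}
v'=\text{a good sample of }\bar Y,\qquad Y'=\bar Y+\Phi(v')-\Phi(v).
\end{equation}
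Then $\E Y'=\E\Phi(v')$, and $v'$ and $Y'$ lie within distance $5\theta\eta$ of
$u$ (Lemma~\ref{lem:step}). The number of evaluations of the data grows by a
factor of at most $5M$. Iterating \eqref{eq:idea} proves the theorem.

The gain in simplicity comes from selecting a sample at every step, and not just
once at the end. As a result $\Phi$ is only ever applied to deterministic
functions, so there are no nested random fields whose independence and
distributions have to be tracked. Error and size are geometric sequences, with a
sample size $M$ that depends on neither $d$ nor $\varepsilon$. The PDE with
perturbed data never appears. Apart from textbook facts, we quote only the
Marcinkiewicz--Zygmund inequality \eqref{eq:MZ} and the existence, uniqueness,
and Feynman--Kac representation \eqref{eq:FK} of the solution. Both are also
ingredients of the MLP-based proofs. On the other hand, the selection of $v'$
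uses $u$, so \eqref{eq:idea} is an existence argument and, unlike MLP, not a
numerical method.

Several of the ideas are borrowed. When unrolled, \eqref{eq:idea} is a multilevel
telescoping sum over Picard steps, which is the basic idea of MLP
\cite{EHJK,HJKNW} (cf.\ \cite{GJW} for a Banach space formulation). The
correction $\Phi(v')-\Phi(v)$ is the recursive variance reduction of the SARAH
method \cite{SARAH} (cf.\ \cite{MKWBJ} for fixed point equations). A different
recursion without full history, based on random levels, is used in \cite{BDFJK}
for gradient-dependent nonlinearities. Selecting a good sample is Maurey's
argument \cite{Pisier} (cf.\ \cite{Barron,GHJW}). Norms taken along Brownian
motion occur in \cite{HJKNW}, and exponential weights go back to
Bielecki~\cite{Bielecki}. Finally, we add ANNs one after another in an
accumulator, as Mukhammadiev \& Salimova~\cite{MS} and Neufeld \&
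Nguyen~\cite{NN26} do for residual networks. This makes our ANNs deeper and
narrower than those of \cite{AJKKP} and accounts for the smaller exponent of
$1/\varepsilon$. To the best of our knowledge, the use of \eqref{eq:idea} in
place of the MLP analysis is new.

The article has three further sections. Section~\ref{sec:calculus} provides the
operations on ANNs that we need. Section~\ref{sec:fixed} analyzes and iterates
\eqref{eq:idea}. Section~\ref{sec:pde} applies the outcome to PDEs and proves
Theorems~\ref{thm:main} and~\ref{thm:intro}.

\section{A calculus for artificial neural networks (ANNs)}\label{sec:calculus}

This section is elementary. Lemma~\ref{lem:basic} is standard, and
Lemma~\ref{lem:acc} is a feedforward version of the accumulator construction in
\cite{MS,NN26}. We write $\N=\{1,2,\dots\}$ and $\N_0=\N\cup\{0\}$, and
$\abs{\cdot}$ is the Euclidean norm.

\subsection{Compositions and parallelizations of ANNs}

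\begin{definition}[ANNs]\label{def:ann}
An ANN with $H\in\N_0$ hidden layers and layer sizes $l_0,\dots,l_{H+1}\in\N$ is
a tuple $\bU=(A_1,\dots,A_{H+1})$ of affine maps
$A_k\colon\R^{l_{k-1}}\to\R^{l_k}$. Its depth, width, and number of parameters
are
\[
\textstyle
\cL(\bU)=H+1,\qquad \cW(\bU)=\max\{l_0,\dots,l_{H+1}\},\qquad
\cP(\bU)=\sum_{k=1}^{H+1}l_k(l_{k-1}+1).
\]
Its realization with activation $a\in C(\R,\R)$ is
$\Ra(\bU)=A_{H+1}\circ a\circ A_H\circ\dots\circ a\circ A_1$, where $a$ acts
componentwise.
\end{definition}

It is immediate from the definition that
\begin{equation}\label{eq:params}
\max\{\cL(\bU),\cW(\bU)\}\le\cP(\bU)\le2\cL(\bU)\cW(\bU)^2.
\end{equation}

\begin{setting}\label{set:ann}
Let $a\in C(\R,\R)$, $\fd\in\N$, and assume that an ANN with layer sizes
$(1,\fd,1)$ realizes $\operatorname{id}_\R$. For $h,w\in[0,\infty)$ let
$\cN(h,w)$ be the set of realizations of ANNs with at most $h$ hidden layers,
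each of size at most $w$. The input and output sizes are unrestricted, so
$\cN(0,w)$ consists of all affine maps.
\end{setting}

\begin{lemma}\label{lem:basic}
Assume Setting~\ref{set:ann} and let $\varphi\in\cN(h,w)$, $\psi\in\cN(h',w)$.
Then
\begin{enumerate}
\item it holds that $\psi\circ\varphi\in\cN(h+h',w)$ whenever this composition is
defined, and
\item the map $(x,y)\mapsto(\varphi(x),y)$, where $y\in\R$, belongs to
$\cN(h,w+\fd)$.
\end{enumerate}
\end{lemma}

\begin{proof}[Proof of Lemma~\ref{lem:basic}]
For item (i), concatenate the two ANNs and merge the two adjacent affine maps
into one. For item (ii), let the ANN for $\varphi$ have $H$ hidden layers.
Composing $H$ copies of the identity ANN in the same way realizes
$\operatorname{id}_\R$ with exactly $H$ hidden layers of size $\fd$ (for $H=0$
take the affine map $\operatorname{id}_\R$). Run the two ANNs side by side, with
block diagonal weight matrices.
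\end{proof}

\subsection{Sequential summations of ANNs}

In the next lemma, $m$ counts evaluations of $F$ and $G$, and $k$ counts stored
partial sums.

\begin{lemma}\label{lem:acc}
Assume Setting~\ref{set:ann}, let $d\in\N$, $\ell,w\in[1,\infty)$, and let
$F\colon\R\to\R$ and $G\colon\R^d\to\R$ belong to $\cN(\ell,w)$. For $m,k\in\N_0$
let $\cC(m,k)$ be the set of all $v\colon\R^d\to\R$ for which the map
\[
\Sigma_v\colon\R^d\times\R\to\R^d\times\R,\qquad\Sigma_v(x,y)=(x,y+v(x)),
\]
belongs to $\cN(m\ell,w+(d+k)\fd)$. Then these sets increase with $m$ and $k$,
and for all $v\in\cC(m,k)$, $v'\in\cC(m',k)$, $c\in\R$, $b\in\R^d$
\begin{enumerate}
\item it holds that $0\in\cC(0,0)$ and $G\in\cC(1,1)$,
\item it holds that $c\,v(\cdot+b)\in\cC(m,k)$ and $v+v'\in\cC(m+m',k)$,
\item it holds that $F\circ v\in\cC(m+1,k+1)$, and
\item there is an ANN $\bU$ with $\Ra(\bU)=v$ and
$\cP(\bU)\le2(m\ell+1)(w+(d+k)\fd)^2$.
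\end{enumerate}
\end{lemma}

\begin{proof}[Proof of Lemma~\ref{lem:acc}]
We use Lemma~\ref{lem:basic} throughout. The map $\Sigma_0$ is affine, and
$\Sigma_G$ is the composition
\[
(x,y)\mapsto(x,x,y)\mapsto(G(x),x,y)\mapsto(x,y+G(x)),
\]
in which $d+1$ coordinates are carried past $G$. This gives item (i). For
$c\neq0$ the affine bijection $B(x,y)=(x+b,y/c)$ satisfies
$\Sigma_{cv(\cdot+b)}=B^{-1}\circ\Sigma_v\circ B$, and the case $c=0$ is covered
by item (i). Together with $\Sigma_{v+v'}=\Sigma_{v'}\circ\Sigma_v$ this gives
item (ii). Next, $\Sigma_{F\circ v}$ is the composition
\[
(x,y)\mapsto(x,0,y)\mapsto(x,v(x),y)\mapsto(x,F(v(x)),y)\mapsto(x,y+F(v(x))).
\]
The outer maps are affine, the second carries one coordinate past $\Sigma_v$, and
the third carries $d+1$ coordinates past $F$. This gives item (iii). Item (iv)
follows from \eqref{eq:params}, because $v(x)$ is the last component of
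$\Sigma_v(x,0)$.
\end{proof}

\section{ANN approximations for fixed points of random contractions}
\label{sec:fixed}

Lemma~\ref{lem:step} below analyzes the step \eqref{eq:idea} for a general random
contraction. Lemma~\ref{lem:weight} provides a norm in which the randomized
Picard map of the heat equation is such a contraction.
Proposition~\ref{prop:iterate} combines the two with Lemma~\ref{lem:acc}.

\subsection{A one-step error reduction}

\begin{setting}\label{set:random}
Let $q\in[2,\infty)$, $\theta\in(0,1/5)$, $M=\lceil4q\theta^{-2}\rceil$, and let
$\mu$ be a finite measure on a measurable space $D$. A \emph{random function} is
a jointly measurable map $Y\colon\Omega\times D\to\R$, where $\Omega$ is some
probability space. Its \emph{samples} are the functions $Y(\omega,\cdot)$,
$\omega\in\Omega$. Let
\[
\textstyle\norm{Y}=\bigl(\E\int_D\abs{Y}^q\,\dd\mu\bigr)^{1/q},
\]
and let $\cV$ be the set of deterministic measurable functions $v\colon D\to\R$
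with $\norm v<\infty$. Independent copies, and sums of random functions on
different probability spaces, are formed on the product space.
\end{setting}

If $\norm Y<\infty$, then the pointwise mean $\E Y$ exists $\mu$-almost
everywhere, and $\norm{\E Y}\le\norm Y$ by Jensen's inequality. Identities
between means are understood $\mu$-almost everywhere.

The Marcinkiewicz--Zygmund inequality, with the constant of
Rio~\cite[Theorem~2.1]{Rio}, states that independent centered real random
variables $\zeta_1,\dots,\zeta_M\in L^q$ satisfy
$\norm{\sum_i\zeta_i}_{L^q}^2\le(q-1)\sum_i\norm{\zeta_i}_{L^q}^2$. For i.i.d.\
real random variables $\xi_1,\dots,\xi_M\in L^q$ it yields
\begin{equation}\label{eq:MZ}
\textstyle
\bigl\lVert\frac1M\sum_{i=1}^M\xi_i-\E\xi_1\bigr\rVert_{L^q}
\le2\sqrt{q/M}\,\norm{\xi_1}_{L^q}\le\theta\norm{\xi_1}_{L^q}.
\end{equation}

\begin{lemma}\label{lem:step}
Assume Setting~\ref{set:random} and let $\Phi(v)$, $v\in\cV$, be random functions
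of finite norm on a common probability space which satisfy for all $v,v'\in\cV$
that
\begin{equation}\label{eq:contr}
\norm{\Phi(v)-\Phi(v')}\le\theta\norm{v-v'}.
\end{equation}
Let $\eta\in(0,\infty)$, let $u\in\cV$ satisfy $\norm{\E\Phi(u)-u}\le\theta\eta$,
and let $v\in\cV$ and a random function $Y$ satisfy
\begin{equation}\label{eq:pair}
\E Y=\E\Phi(v),\qquad\norm{v-u}\le\eta,\qquad\text{and}\qquad\norm{Y-u}\le\eta.
\end{equation}
Let $\bar Y$ be the average of $M$ independent copies of $Y$. Then there is a
sample $v'\in\cV$ of $\bar Y$ such that $v'$ and $Y'=\bar Y+\Phi(v')-\Phi(v)$
satisfy \eqref{eq:pair} with $5\theta\eta$ in place of $\eta$.
\end{lemma}

\begin{proof}[Proof of Lemma~\ref{lem:step}]
Apply \eqref{eq:MZ} to the copies of $Y-u$ at almost every point of $D$ and
integrate the $q$-th powers. This gives $\norm{\bar Y-\E Y}\le\theta\eta$. Since
$\E Y=\E\Phi(v)$, we obtain
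\[
\norm{\bar Y-u}
\le\norm{\bar Y-\E Y}+\norm{\E[\Phi(v)-\Phi(u)]}+\norm{\E\Phi(u)-u}
\le3\theta\eta.
\]
The random variable $\int_D\abs{\bar Y-u}^q\,\dd\mu$ cannot exceed its mean
everywhere. Hence some sample $v'$ of $\bar Y$ satisfies
$\norm{v'-u}\le3\theta\eta$, and in particular $\norm{v'-v}\le2\eta$. Therefore
\[
\norm{Y'-u}\le\norm{\bar Y-u}+\theta\norm{v'-v}\le5\theta\eta.
\]
Finally, $\E Y'=\E Y+\E\Phi(v')-\E\Phi(v)=\E\Phi(v')$.
\end{proof}

\subsection{A contraction estimate for the heat equation}

\begin{setting}\label{set:heat}
Let $d\in\N$, $L,T\in(0,\infty)$, $q\in[2,\infty)$, $\theta\in(0,1/5)$, and
$\lambda=T^{q-1}(L/\theta)^q$. Let $W$ be a standard Brownian motion in $\R^d$
with continuous paths, and let $\tau$ be independent of $W$ and uniformly
distributed on $[0,T]$. Let $\nu$ be a Borel probability measure on $\R^d$, and
let $\pi_t$ be the convolution of $\nu$ with the law of $W_t$. Assume
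Setting~\ref{set:random} with $D=[0,T]\times\R^d$ and
\[
\mu(\dd t,\dd x)=\rho(\dd t)\,\pi_t(\dd x),\qquad\text{where}\qquad
\rho(\dd t)=\delta_0(\dd t)+\lambda e^{\lambda t}\,\dd t
\]
and $\delta_0$ is the unit mass at $0$. For Borel functions
$\varphi\colon\R^d\to\R$ and $h\colon D\to\R$ define the random functions
\[
(Q\varphi)(t,x)=\varphi(x+W_T-W_t),\qquad
(Sh)(t,x)=T\,\mathbf 1_{\{\tau\ge t\}}\,h(\tau,x+W_\tau-W_t).
\]
\end{setting}

Observe that $\pi_0=\nu$ and that $\rho([0,s])=e^{\lambda s}$ for all
$s\in[0,T]$. In particular,
\begin{equation}\label{eq:compare}
\norm{h(0,\cdot)}_{L^q(\nu)}\le\norm h
\le e^{\lambda T/q}\sup_{t\in[0,T]}\norm{h(t,\cdot)}_{L^q(\pi_t)}.
\end{equation}

\begin{lemma}\label{lem:weight}
Assume Setting~\ref{set:heat}. Then it holds for all Borel functions
$\varphi\colon\R^d\to\R$ and $h\colon D\to\R$ that
$\norm{Q\varphi}=e^{\lambda T/q}\norm{\varphi}_{L^q(\pi_T)}$ and
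$\norm{Sh}\le(\theta/L)\norm h$.
\end{lemma}

\begin{proof}[Proof of Lemma~\ref{lem:weight}]
For $t\le s$ the convolution of $\pi_t$ with the law of $W_s-W_t$ is $\pi_s$.
This gives $\norm{Q\varphi}^q=\rho([0,T])\norm\varphi_{L^q(\pi_T)}^q$ and, by
Tonelli's theorem,
\begin{align*}
\norm{Sh}^q
&=T^{q-1}\int_{[0,T]}\int_t^T\norm{h(s,\cdot)}_{L^q(\pi_s)}^q\,\dd s\,\rho(\dd t)\\
&=T^{q-1}\int_0^Te^{\lambda s}\norm{h(s,\cdot)}_{L^q(\pi_s)}^q\,\dd s
\le\frac{T^{q-1}}{\lambda}\norm h^q=(\theta/L)^q\norm h^q.\qedhere
\end{align*}
\end{proof}

\subsection{ANN representations for the iterates}

\begin{proposition}\label{prop:iterate}
Assume Settings~\ref{set:ann} and~\ref{set:heat}, let $\ell,w\in[1,\infty)$, let
$F\colon\R\to\R$ and $G\colon\R^d\to\R$ belong to $\cN(\ell,w)$, assume that $F$
is $L$-Lipschitz, and for $v\in\cV$ let
\begin{equation}\label{eq:Phi}
\Phi(v)=QG+S(F\circ v).
\end{equation}
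Let $K,\varepsilon\in(0,\infty)$, $u\in\cV$ satisfy
\[
\norm u+\norm{\Phi(0)}\le K\qquad\text{and}\qquad
\norm{\E\Phi(u)-u}\le\theta\varepsilon,
\]
and let $n\in\N_0$ be minimal with $(5\theta)^nK\le\varepsilon$. Then there is an
ANN $\bU$ with $\Ra(\bU)\in C(\R^d,\R)$,
\[
\norm{u(0,\cdot)-\Ra(\bU)}_{L^q(\nu)}\le\varepsilon,\qquad\text{and}\qquad
\cP(\bU)\le24\,\ell\,(w+d\fd)^2(20M)^n.
\]
\end{proposition}

\begin{proof}[Proof of Proposition~\ref{prop:iterate}]
Lemma~\ref{lem:weight} shows that $\Phi$ satisfies \eqref{eq:contr}. Since
$\norm{\Phi(0)}<\infty$, every $\Phi(v)$ has finite norm. Let $\cA(m,k)$ be the
set of all $v\colon D\to\R$ such that $v(t,\cdot)\in\cC(m,k)$ for every
$t\in[0,T]$ (cf.\ Lemma~\ref{lem:acc}). We say that a random function lies in
$\cA(m,k)$ if all of its samples do. At a fixed time, a sample of $\Phi(v)$ has
the form $x\mapsto G(x+b)+c\,F(v(s,x+b'))$. Hence Lemma~\ref{lem:acc} shows for
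$v\in\cV$ that
\begin{equation}\label{eq:cost}
v\in\cA(m,k)\quad\Longrightarrow\quad\Phi(v)\in\cA(m+2,k+1).
\end{equation}

We claim that for every $j\in\{0,\dots,n\}$ there are $v$ and $Y$ in
$\cA(2(5M)^j,j+1)$ which satisfy \eqref{eq:pair} with $\eta=(5\theta)^jK$. For
$j=0$ take $v=0$ and $Y=\Phi(0)$. Suppose that the claim holds for some $j<n$,
and put $m=2(5M)^j$. Then $\eta>\varepsilon$, so Lemma~\ref{lem:step} applies and
yields $v'$ and $Y'$ which satisfy \eqref{eq:pair} with $(5\theta)^{j+1}K$ in
place of $\eta$. By Lemma~\ref{lem:acc}, $\bar Y$ and $v'$ lie in $\cA(Mm,j+1)$.
By \eqref{eq:cost} and $m\ge2$,
\[
Y'\in\cA\bigl(Mm+(Mm+2)+(m+2),\,j+2\bigr)\subseteq\cA(5Mm,j+2).
\]
This proves the claim.

Let $v$ be the function obtained for $j=n$. By \eqref{eq:compare} we have
$\norm{u(0,\cdot)-v(0,\cdot)}_{L^q(\nu)}\le\varepsilon$. Item (iv) in
Lemma~\ref{lem:acc} provides an ANN $\bU$ with $\Ra(\bU)=v(0,\cdot)$ and
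\[
\cP(\bU)\le2\bigl(2(5M)^n\ell+1\bigr)\bigl(w+(d+n+1)\fd\bigr)^2
\le6\,\ell\,(5M)^n(n+2)^2(w+d\fd)^2.
\]
It remains to note that $(n+2)^2\le4^{n+1}$.
\end{proof}

\section{ANN approximations for semilinear heat equations}\label{sec:pde}

In Subsection~\ref{sec:general} we prove the main result by checking that the PDE
solution satisfies the hypotheses of Proposition~\ref{prop:iterate}.
Subsections~\ref{sec:oned} and~\ref{sec:specific} specialize it to the ReLU,
leaky ReLU, and softplus activations.

We use the following form of the Feynman--Kac formula (see Beck et
al.~\cite[Theorem~1.1]{BHJ}). If $f\colon\R\to\R$ is Lipschitz continuous and
$g\in C(\R^d,\R)$ grows at most polynomially, then the equation
$\partial_tu+\frac12\Delta_xu+f(u)=0$ on $(0,T)\times\R^d$ with $u(T,\cdot)=g$
has exactly one at most polynomially growing viscosity solution
$u\in C([0,T]\times\R^d,\R)$. For all $t\in[0,T]$, $x\in\R^d$ this solution
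satisfies
\begin{equation}\label{eq:FK}
u(t,x)=\E\biggl[g(x+W_T-W_t)+\int_t^Tf\bigl(u(s,x+W_s-W_t)\bigr)\,\dd s\biggr].
\end{equation}

\subsection{Results for general activation functions}\label{sec:general}

\begin{theorem}\label{thm:main}
Let $L,\kappa,\alpha,\beta,T\in(0,\infty)$, $p,r\in\N$, $q\in[2,\infty)$,
$a\in C(\R,\R)$, and assume that $\operatorname{id}_\R$ is the realization of an
ANN with one hidden layer. Let $\nu_d$, $d\in\N$, be Borel probability measures
on $\R^d$ with
\begin{equation}\label{eq:moments}
\textstyle\int_{\R^d}\abs x^{p^2q}\,\nu_d(\dd x)\le\kappa d^{rp^2q}.
\end{equation}
For every $d\in\N_0$ write $\bar d=\max\{d,1\}$, let $f_d\in C(\R^{\bar d},\R)$,
and let $\bF_{d,\varepsilon}$, $\varepsilon\in(0,1]$, be ANNs with realizations
$F_{d,\varepsilon}=\Ra(\bF_{d,\varepsilon})\in C(\R^{\bar d},\R)$. Assume for all
$d\in\N_0$, $\varepsilon\in(0,1]$, $x\in\R^{\bar d}$ that $f_0$ and
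$F_{0,\varepsilon}$ are $L$-Lipschitz and that
\begin{gather}
\cL(\bF_{d,\varepsilon})\le\kappa\bar d^{\,p}\varepsilon^{-\alpha},\qquad
\cW(\bF_{d,\varepsilon})\le\kappa\bar d^{\,p}\varepsilon^{-\beta},
\label{eq:size}\\
\varepsilon\abs{F_{d,\varepsilon}(x)}+\abs{f_d(x)-F_{d,\varepsilon}(x)}
\le\varepsilon\kappa\bar d^{\,p}(1+\abs x)^p.\label{eq:data}
\end{gather}
Then
\begin{enumerate}
\item for every $d\in\N$ the terminal value problem
\begin{equation}\label{eq:pde}
\partial_tu_d+\tfrac12\Delta_xu_d+f_0(u_d)=0\ \text{ on }(0,T)\times\R^d,
\qquad u_d(T,\cdot)=f_d,
\end{equation}
has exactly one at most polynomially growing viscosity solution
$u_d\in C([0,T]\times\R^d,\R)$,
\item for every $\delta\in(0,\infty)$ there are $c\in\R$ and ANNs
$\bU_{d,\varepsilon}$ such that for all $d\in\N$, $\varepsilon\in(0,1]$ it holds
that
\begin{gather}
\Ra(\bU_{d,\varepsilon})\in C(\R^d,\R),\qquad
\norm{u_d(0,\cdot)-\Ra(\bU_{d,\varepsilon})}_{L^q(\nu_d)}\le\varepsilon,
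\label{eq:error}\\
\cP(\bU_{d,\varepsilon})\le c\,
d^{\,3p+(2+\delta)(r+1)p+(r+1)p^2(\alpha+2\beta)}\,
\varepsilon^{-(2+\delta+\alpha+2\beta)},\label{eq:new}
\end{gather}
and
\item there are $c\in\R$ and ANNs $\bU_{d,\varepsilon}$ which satisfy
\eqref{eq:error} and, for all $d\in\N$, $\varepsilon\in(0,1]$,
$\delta\in(0,\infty)$,
\begin{equation}\label{eq:old}
\cP(\bU_{d,\varepsilon})\le c\,
d^{\,3p+2(2+\delta)(2rp+p+2)p+(rp+p+1)p(\alpha+2\beta)}\,
\varepsilon^{-(2(2+\delta)+\alpha+2\beta)}.
\end{equation}
\end{enumerate}
\end{theorem}

In \cite[Theorem~4.1]{AJKKP} the depth and width exponents are
$\alpha_0,\beta_0$ for the nonlinearity and $\alpha_1,\beta_1$ for the terminal
values. The hypotheses there imply ours with $\alpha=\max\{\alpha_0,\alpha_1\}$
and $\beta=\max\{\beta_0,\beta_1\}$. The conclusions there are items (i) and
(iii), with $c$ allowed to depend on $\delta$.

\begin{proof}[Proof of Theorem~\ref{thm:main}]
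Taking $\varepsilon=1$ in \eqref{eq:data} gives
$\abs{f_d(x)}\le\kappa\bar d^{\,p}(1+\abs x)^p$. Hence the result quoted above
yields item (i). Item (iii) follows from item (ii) applied with $\delta=2$: the
resulting exponents are at most those in \eqref{eq:old} for every $\delta>0$,
because $4\le2(2+\delta)$, $r+1\le2rp+p+2$, and $(r+1)p\le rp+p+1$. It remains to
prove item (ii).

\emph{Step 1: Notation.} Fix $\delta>0$ and choose $\theta\in(0,1/5)$ so small
that $M=\lceil4q\theta^{-2}\rceil$ satisfies
\begin{equation}\label{eq:theta}
20M\le(5\theta)^{-(2+\delta)}.
\end{equation}
Let $d\in\N$ and $\varepsilon,\gamma\in(0,1]$, and adopt Settings~\ref{set:ann}
and~\ref{set:heat} with $\nu=\nu_d$. The letter $C$ denotes constants that do not
depend on $d$, $\varepsilon$, or $\gamma$. Note that $\theta$, $\lambda$, and
$\fd$ are such constants. Write
\[
u=u_d,\quad f=f_0,\quad g=f_d,\quad F=F_{0,\gamma},\quad G=F_{d,\gamma},\quad
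R=d^{(r+1)p},
\]
let $V(x)=\kappa d^p(1+\abs x)^p$, and let $\Phi$ be given by \eqref{eq:Phi}.
Then \eqref{eq:data} shows that
\begin{equation}\label{eq:bounds}
\begin{gathered}
\max\{\abs g,\abs G\}\le V,\qquad\abs{G-g}\le\gamma V,\\
\max\{\abs{f(0)},\abs{F(0)}\}\le\kappa,\qquad
\abs{F\circ u-f\circ u}\le\gamma\kappa(1+\abs u)^p.
\end{gathered}
\end{equation}

\emph{Step 2: Moments} (cf.\ \cite[Lemma~2.2]{HJKN}). The triangle inequality
over the coordinates gives $\norm{W_T}_{L^{p^2q}}\le Cd$. With
\eqref{eq:moments} and $r\ge1$ it follows that
\begin{equation}\label{eq:V}
\norm V_{L^{pq}(\pi_T)}\le\kappa d^p(1+Cd^r+Cd)^p\le CR.
\end{equation}
For $x\in\R^d$ let $\psi_x(t)=\norm{u(t,x+W_t)}_{L^{pq}}$. This is bounded in $t$
since $u$ grows at most polynomially. By \eqref{eq:FK} and the independence of
the increments of $W$,
\[
u(t,x+W_t)=\E\biggl[g(x+W_T)+\int_t^Tf\bigl(u(s,x+W_s)\bigr)\,\dd s
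\biggm|W_t\biggr].
\]
The inequalities of Jensen and Minkowski therefore give
\[
\psi_x(t)\le\norm{V(x+W_T)}_{L^{pq}}+\kappa T+L\int_t^T\psi_x(s)\,\dd s.
\]
Apply Gronwall's lemma and then take the $L^{pq}(\nu)$-norm in $x$. For all
$t\in[0,T]$ this yields
\begin{equation}\label{eq:u}
\norm{u(t,\cdot)}_{L^{pq}(\pi_t)}
\le e^{LT}\bigl(\norm V_{L^{pq}(\pi_T)}+\kappa T\bigr)\le CR.
\end{equation}

\emph{Step 3: The solution is almost a fixed point.} By \eqref{eq:compare} and
\eqref{eq:u} we have $\norm u\le CR$ and $\norm{(1+\abs u)^p}\le CR^p$. Moreover,
\eqref{eq:FK} says that $u=\E[Qg+S(f\circ u)]$. Hence Lemma~\ref{lem:weight},
\eqref{eq:bounds}, and \eqref{eq:V} provide a constant $C_1\ge1$, independent of
$d$, $\varepsilon$, and $\gamma$, such that
\begin{align*}
\norm u+\norm{\Phi(0)}&\le\norm u+\norm{QG}+\norm{S(F(0))}\le C_1R,\\
\norm{\E\Phi(u)-u}&\le\norm{Q(G-g)}+\norm{S(F\circ u-f\circ u)}\le C_1\gamma R^p.
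\end{align*}

\emph{Step 4: Conclusion.} Choose $\gamma=\theta\varepsilon/(C_1R^p)$. By Step 3
and \eqref{eq:size}, Proposition~\ref{prop:iterate} applies with $K=C_1R$,
$\ell=\kappa d^p\gamma^{-\alpha}\ge1$, and $w=\kappa d^p\gamma^{-\beta}\ge d$.
The minimality of $n$ and the fact that $K\ge\varepsilon$ imply
$(5\theta)^{-n}\le K/(5\theta\varepsilon)$. Thus \eqref{eq:theta} gives
$(20M)^n\le C(R/\varepsilon)^{2+\delta}$. We obtain an ANN $\bU_{d,\varepsilon}$
which satisfies \eqref{eq:error} and
\[
\cP(\bU_{d,\varepsilon})\le C\ell w^2(R/\varepsilon)^{2+\delta}
\le Cd^{3p}(R^p/\varepsilon)^{\alpha+2\beta}(R/\varepsilon)^{2+\delta}.
\]
Since $R=d^{(r+1)p}$, this is \eqref{eq:new}.
\end{proof}

\subsection{ANN approximations for Lipschitz functions of one variable}
\label{sec:oned}

As in \cite{HJKN,AJKKP}, we approximate the nonlinearity by linear interpolation.
For the softplus function we use the well-known fact that it is the convolution
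of the ReLU with the logistic density.

\begin{lemma}\label{lem:oned}
Let $a$ be as in Theorem~\ref{thm:intro}, let $L\in(0,\infty)$,
$\varepsilon\in(0,1]$, and let $f\colon\R\to\R$ be $L$-Lipschitz. Then
\begin{enumerate}
\item an ANN with layer sizes $(1,2,1)$ realizes $\operatorname{id}_\R$, and
\item there is an ANN of depth $2$ and width at most $18\varepsilon^{-2}$ whose
realization $F\colon\R\to\R$ is $L$-Lipschitz and satisfies
$\abs{f(x)-F(x)}\le3L\varepsilon(1+\abs x)^2$ for all $x\in\R$.
\end{enumerate}
\end{lemma}

\begin{proof}[Proof of Lemma~\ref{lem:oned}]
The function $a(x)-a(-x)$ equals $(1+\sigma)x$ in the first case and $x$ in the
softplus case. This proves item (i).

Let $N=\lceil1/\varepsilon\rceil$. Let $\varphi$ interpolate $f$ linearly between
the $2N^2+1\le9\varepsilon^{-2}$ nodes $j/N$, $\abs j\le N^2$, and be constant on
$(-\infty,-N]$ and on $[N,\infty)$. Then $\varphi$ is $L$-Lipschitz, and
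\[
\textstyle\varphi(x)=f(-N)+\sum_jc_j(x-j/N)_+,
\]
where $x_+=\max\{x,0\}$ and $c_j$ is the jump of the slope of $\varphi$ at $j/N$.
The error $\abs{f(x)-\varphi(x)}$ is at most $L/N$ if $\abs x\le N$, and at most
$L\abs x\le Lx^2/N$ otherwise. In both cases it is at most
$L\varepsilon(1+\abs x)^2$.

If $a(x)=\max\{x,\sigma x\}$, then $a(x)+a(-x)=\abs{1-\sigma}\abs x$. So
$x_+=(x+\abs x)/2$ is a linear combination of $a(x)$ and $a(-x)$, and we take
$F=\varphi$.

If $a$ is the softplus function, let $\xi$ be a random variable with distribution
function $a'(x)=1/(1+e^{-x})$. Then
$\E[(x-\xi)_+]=\int_{-\infty}^xa'(y)\,\dd y=a(x)$, and by symmetry
$\E\abs\xi=2a(0)\le2$. We take
\[
\textstyle
F(x)=\E[\varphi(x-\varepsilon\xi)]
=f(-N)+\sum_jc_j\,\varepsilon\,a\bigl((x-j/N)/\varepsilon\bigr).
\]
This function is $L$-Lipschitz and satisfies $\abs{F-\varphi}\le2L\varepsilon$,
which proves item (ii).
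\end{proof}

\subsection{Results for the ReLU, leaky ReLU, and softplus activations}
\label{sec:specific}

\begin{corollary}\label{cor:specific}
Let $T,\kappa,\fc,p\in(0,\infty)$, let $I\subseteq\R$ be a compact interval of
positive length, let $\nu_d$ be the uniform distribution on $I^d$, let $a$ and
$f$ be as in Theorem~\ref{thm:intro}, and let
$u_d\in C^{1,2}([0,T]\times\R^d,\R)$, $d\in\N$, solve
$\partial_tu_d=\fc\Delta_xu_d+f(u_d)$. Assume that for all $d\in\N$,
$\varepsilon\in(0,1]$ there is an ANN with at most
$\kappa d^\kappa\varepsilon^{-\kappa}$ parameters whose realization
$F_{d,\varepsilon}\in C(\R^d,\R)$ satisfies for all $t\in[0,T]$, $x\in\R^d$ that
\begin{equation}\label{eq:cor}
\varepsilon\abs{u_d(t,x)}+\abs{u_d(0,x)-F_{d,\varepsilon}(x)}
\le\varepsilon\kappa d^\kappa(1+\abs x)^\kappa.
\end{equation}
Then there is $c\in\R$ such that for all $d\in\N$, $\varepsilon\in(0,1]$ some ANN
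$\bU$ satisfies $\Ra(\bU)\in C(\R^d,\R)$, $\cP(\bU)\le cd^c\varepsilon^{-c}$, and
$\norm{u_d(T,\cdot)-\Ra(\bU)}_{L^p(\nu_d)}\le\varepsilon$.
\end{corollary}

\begin{proof}[Proof of Corollary~\ref{cor:specific}]
Let $f_0=f/(2\fc)$, let $L>0$ be a Lipschitz constant of $f_0$, and let
$f_d=u_d(0,\cdot)$ for $d\in\N$. The function $(t,x)\mapsto u_d(T-t/(2\fc),x)$ is
a classical solution, and hence a viscosity solution, of \eqref{eq:pde} with time
horizon $2\fc T$. It grows at most polynomially by \eqref{eq:cor}, and at $t=0$
it equals $u_d(T,\cdot)$.

Let $F_{0,\varepsilon}$ be the approximation of $f_0$ from Lemma~\ref{lem:oned}.
The left-hand side of \eqref{eq:data} is at most
$\varepsilon\abs{f_d(x)}+2\abs{f_d(x)-F_{d,\varepsilon}(x)}$. This is bounded by
$2\varepsilon\kappa d^\kappa(1+\abs x)^\kappa$ if $d\ge1$, and by
$\varepsilon(\abs{f_0(0)}+7L)(1+\abs x)^2$ if $d=0$. Furthermore,
$\abs x\le d\max_{y\in I}\abs y$ for $x\in I^d$. By \eqref{eq:params} and
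Lemma~\ref{lem:oned}, Theorem~\ref{thm:main} therefore applies with $r=1$ and
$q=\max\{p,2\}$, with $\lceil\kappa\rceil+1$ in the roles of $p$, $\alpha$, and
$\beta$, and with a sufficiently large constant in the role of $\kappa$. Item
(ii) of that theorem and Jensen's inequality complete the proof.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:intro}]
We have $1+\sum_{k=1}^d\abs{x_k}^\kappa\le2d(1+\abs x)^\kappa$. Hence
Corollary~\ref{cor:specific} applies with $\fc=1$, $I=[0,1]$, and $2\kappa+1$ in
the role of $\kappa$.
\end{proof}

\end{document}
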